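# Robust sparse regression under misspecification: a sharp small-ball threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means (MOM) estimators reach the subgaussian rate in sparse regression with two moments on the design and a small-ball hypothesis, provided that the best linear predictor is itself sparse. We determine when this last assumption can be removed. The answer depends on the numerical value of the small-ball constant. There is an explicit threshold, tending to $0.6903\ldots$ as the dimension grows, below which no estimator is consistent and above which the subgaussian rate is attained, even with adversarial outliers. At high confidence, our upper and lower bounds match up to absolute constants throughout the transition. The estimator is a mixed equilibrium of a three-player MOM tournament. It needs only that a fraction larger than $1/2$ of each second moment survive truncation, where earlier work required uniform integrability. The fraction $1/2$ is optimal.

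## 1 Introduction

Since Huber [7], robust statistics has asked how much of the Gaussian theory survives when data are heavy-tailed or corrupted. For least-squares regression, the small-ball method [14] and MOM tournaments [8, 12] show that much of it does. Depersin [4] extended this to sparse regression with only two moments on the design.

Let $Y\in\mathbb R^d$ be the design, $V$ the response, $\beta^*$ the best $s$-sparse linear predictor and $\xi=V-\langle\beta^*,Y\rangle$ its residual. From $N$ observations split into $K\gtrsim s\log(ed/s)$ blocks, the estimator of [4, Theorem 4] has excess risk of order $\sigma^2K/(\gamma^4N)$ with probability $1-e^{-cK}$, where $\sigma$ is the noise level. Apart from second moments, this result rests on two assumptions.

- **Small-ball hypothesis.** The $L_1$ norm of $\langle u,Y\rangle$ is at least $\gamma$ times its $L_2$ norm. Any $\gamma>0$ will do, and its value only affects the constants.
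- **Correct specification.** $\mathbb E(\xi Y)=0$, which is Condition 4 in [4]. It says that the least-squares vector over the whole of $\mathbb R^d$ is exactly $s$-sparse. One would like to drop it and still predict as well as $\beta^*$.

A one-dimensional example shows that the two assumptions interact. Suppose that we compete with the two predictors $Y$ and $-Y$. With probability $1-p$, let $(Y,V)=(1,0)$. With probability $p\ll1/N$, let $Y=\sqrt{\lambda/p}$ and $V=\pm Y$, with a fixed unknown sign. The better predictor has risk about $1$. The sample misses the rare event, so every estimator has risk at least about $\lambda$ for one of the two signs. Learning is therefore impossible when $\lambda>1$, that is, when the sample sees less than half of the second moment of $Y$.

We prove that, for sparse regression, this is the only obstruction, and we compute the small-ball constant $\gamma_d$ at which it appears. When the small-ball hypothesis holds in every direction, the minimax excess risk at confidence $1-e^{-cK}$ is, up to absolute constants,

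$$\frac{\sigma^2}{\gamma^4}\left(\sqrt{(\gamma-\gamma_d)^2+\frac KN}-(\gamma-\gamma_d)\right).\tag{1}$$

As $d\to\infty$, with $g$ a standard Gaussian variable,

$$\gamma_d\longrightarrow\gamma_\infty=\min_{t\ge0}\frac{\sqrt{(1+2t)/\pi}}{\mathbb E\sqrt{g^2+t}}\approx0.6903 .$$

This compares with earlier work as follows.

- For $\gamma>\gamma_d$, the rate of [4] holds without correct specification. For $\gamma<\gamma_d$, no estimator is consistent, even if it is nonlinear and knows the law of the design.
- Exact oracle inequalities for heavy-tailed non-convex classes are due to Mendelson, under $L_q$–$L_2$ equivalence [15] and then under uniform integrability [16]. He points out in [16] that the small-ball condition is too weak for his proof. We show that it is too weak for any procedure, and we find the optimal replacement for sparse classes.
- The bounds of [16] apply to general classes, but involve Rademacher averages. As stressed in [4], these need not reflect sparsity under two moments. Our complexity term is $s\log(ed/s)$, and we allow outliers.

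Unlike the estimator of [4], ours uses an upper bound on $\sigma$ and on the design constants. Its output is not $s$-sparse, which we show to be unavoidable. The sharp threshold also uses the small-ball hypothesis in more directions than [4] does. Section 4 reduces these to $O(s)$-sparse directions.

## 2 Warm-up: visible variance and three-player tournaments

Let $1\le s<d$. We write $\mathcal U_s$ for the set of vectors of $\mathbb R^d$ with at most $s$ nonzero coordinates, and $|\cdot|_2$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

**Setting 1.** Let $(Y_i,V_i)_{i\le N}$ be independent copies of a square integrable pair $(Y,V)\in\mathbb R^d\times\mathbb R$. We observe $(X_i,Z_i)_{i\le N}$, which agrees with this sample outside a set $\mathcal O$ of indices. The set $\mathcal O$ and the corrupted values may depend on the sample in any way.

The risk of a function $f$ is $\ell(f)=\mathbb E(V-f(Y))^2$, and we identify a vector with the corresponding linear function. Given a nonempty closed set $\mathcal S\subset\mathcal U_s$, let $\beta^*$ minimize $\ell$ on $\mathcal S$, and let $\xi=V-\langle\beta^*,Y\rangle$. We assume the following.

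1. $\mathbb E(YY^T)$ is invertible. We write $\|u\|^2=\mathbb E\langle u,Y\rangle^2$.
2. For some $\sigma>0$, $\ \mathbb E(\xi^2\langle u,Y\rangle^2)\le\sigma^2\|u\|^2$ for all $u\in\mathcal U_{2s}$.

Apart from invertibility, these are the first two conditions of [4, Setting 2]. The main case is $\mathcal S=\mathcal U_s$. Taking the canonical basis for $\mathcal S$ gives aggregation of a finite dictionary.

### 2.1 Small balls and visible variance

**Definition 1.** Let $F\subset\mathbb R^d$. The design satisfies $\mathrm{SB}(\gamma)$ on $F$ if $\mathbb E|\langle u,Y\rangle|\ge\gamma\|u\|$ for all $u\in F$. It satisfies $\mathrm{Vis}(\tau,\theta)$ on $F$ if

$$\mathbb E\big(|\langle u,Y\rangle|-\tau\|u\|\big)_+^2\le(1-\theta)\|u\|^2\qquad\text{for all }u\in F .$$

We call $\theta$ the fraction of the variance that is visible at level $\tau$. Consider Huber's function

$$\psi_T(x)=x^2-(|x|-T)_+^2=\min_{a\in\mathbb R}\big(a^2+2T|x-a|\big).\tag{2}$$

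Then $\mathrm{Vis}(\tau,\theta)$ says that $\mathbb E\psi_T(\langle u,Y\rangle)\ge\theta\|u\|^2$ whenever $T\ge\tau\|u\|$. Since $\psi_T(x)\le2T|x|$, it forces $\theta\le2\tau$.

In a single direction, $\mathrm{SB}(\gamma)$ guarantees only the fraction $\gamma^2$. On a subspace it guarantees more. For $D\ge2$, $t\ge0$ and a standard Gaussian vector $G\in\mathbb R^D$, set

$$\rho_t(x)=\Big(x_1^2+\frac t{D-1}\sum_{j=2}^Dx_j^2\Big)^{1/2},\qquad M_D(t)=\frac\pi2\big(\mathbb E\rho_t(G)\big)^2 .$$

We also set $M_\infty(t)=\frac\pi2\big(\mathbb E\sqrt{G_1^2+t}\big)^2$.

**Lemma 1.** *Suppose that $\mathrm{SB}(\gamma)$ holds on a subspace $F$ of dimension at least $D$. Then, for every $t\ge0$, $\mathrm{Vis}(\tau,\theta)$ holds on $F$ with $\tau^2=\gamma^2M_D(t)$ and $\theta=\tau^2-t$.*

*Proof.* We use an anisotropic form of the Gaussian averaging behind the little Grothendieck theorem [19]. Take $u_1\in F$ with $\|u_1\|=1$ and complete it into a $\|\cdot\|$-orthonormal family $u_1,\dots,u_D$ in $F$. Put $W_j=\langle u_j,Y\rangle$ and

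$$v=G_1u_1+\sqrt{t/(D-1)}\,\sum_{j\ge2}G_ju_j ,$$

with $G$ independent of $Y$. Then $\|v\|=\rho_t(G)$. Given $Y$, the variable $\langle v,Y\rangle$ is centered Gaussian with variance $\rho_t(W)^2$. Averaging $\mathrm{SB}(\gamma)$ over $v$ therefore gives $\mathbb E\rho_t(W)\ge\tau$. Since $|W_1|\le\rho_t(W)$ and $\mathbb E\rho_t(W)^2=1+t$,

$$\mathbb E(|W_1|-\tau)_+^2\le\mathbb E(\rho_t(W)-\tau)^2\le1+t-\tau^2 .\qquad\blacksquare$$

Our threshold is the smallest $\gamma$ for which Lemma 1 yields $\theta=1/2$:

$$\gamma_d^2=\min_{t\ge0}\frac{t+1/2}{M_d(t)},\qquad2\le d\le\infty .\tag{3}$$

The next lemma shows that nothing was lost at this value. A random vector is *unconditional* if its law is invariant under sign changes of the coordinates.

**Lemma 2.** *(i) The minimum in (3) is attained at some $t_d\in(0,3/2)$. Moreover, $1/\sqrt\pi\le\gamma_d<1/\sqrt2$ and $\gamma_d\to\gamma_\infty$.*

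*(ii) For finite $d$, there is an unconditional random vector $U^0\in\mathbb R^d$ with $|U^0_1|\le\sqrt2$ such that*

$$\mathbb E|\langle u,U^0\rangle|=\gamma_d|u|_2\ \text{ for all }u,\qquad\mathbb E\big(U^0(U^0)^T\big)=\operatorname{diag}(1/2,1,\dots,1).$$

For comparison, Gaussian designs have $\gamma=\sqrt{2/\pi}\approx0.798$, and independent random signs have $\gamma=1/\sqrt2\approx0.707$ [21]. The decimal values of our thresholds come from numerical minimization ($t_\infty\approx0.13$), and no proof uses them.

### 2.2 A median-of-means game with three players

Split the indices into $K$ blocks $B_1,\dots,B_K$ of size $n=N/K$. We may assume that $K$ divides $N$, since discarding the remainder only changes constants. Let $\mathcal Q_k\,x_k$ denote the $\lceil K/4\rceil$-th smallest of $x_1,\dots,x_K$.

Fix $T>0$ and $\alpha\in[0,1]$. Let $\phi$ be the projection of $\mathbb R$ onto $[-2T,2T]$, and set

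$$\Psi(x,y)=\phi(x)\phi(y)+T|x-\phi(x)|+T|y-\phi(y)| .$$

When the response is $z$, a player who predicts $a$ against opponents who predict $b$ and $b'$ receives

$$h(z;a,b,b')=(1-\alpha)\Psi(b-a,b'-a)+\frac\alpha4\big[\psi_T(b-a)+\psi_T(b'-a)\big]-(z-a)\Big(\frac{b+b'}2-a\Big).$$

The payoff of a vector $\beta_1$ against $\beta_2,\beta_3$ is

$$H(\beta_1,\beta_2,\beta_3)=\mathcal Q_k\ \frac1n\sum_{i\in B_k}h\big(Z_i;\langle\beta_1,X_i\rangle,\langle\beta_2,X_i\rangle,\langle\beta_3,X_i\rangle\big).$$

**Lemma 3.** *For every dataset and every nonempty compact set $\mathcal K\subset\mathbb R^d$, there is a probability measure $\nu$ on $\mathcal K$ such that*

$$\iint H(\beta,\beta_2,\beta_3)\,d\nu(\beta_2)\,d\nu(\beta_3)\le0\qquad\text{for all }\beta\in\mathcal K .\tag{4}$$

To understand the payoff, take $\alpha=0$ and ignore the clipping. If $b,b'$ are independent with mean $\bar b$, the average of $h$ is $(\bar b-z)(\bar b-a)$. So (4) is a robust form of the first-order condition for least squares on the convex hull of $\mathcal K$. The square of a mixture is an average over pairs, so with two opponents we only have to estimate quantities indexed by sparse vectors. The term in $\alpha$ is borrowed from $Q$-aggregation [3, 10], and penalizes measures that are spread out.

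## 3 The misspecified sparse setting

For $\eta\in\mathbb R$ and $x>0$, let

$$\Phi(\eta,x)=\sqrt{\eta^2+x}-\eta=\frac{x}{\sqrt{\eta^2+x}+\eta}.$$

This function decreases in $\eta$ and increases in $x$.

### 3.1 The estimator

The tuning parameters are $K,\sigma,\tau,\theta,\alpha$, and we take $T=4\tau\sigma/\theta$. Let $L_k(\beta)=\frac1n\sum_{i\in B_k}(Z_i-\langle\beta,X_i\rangle)^2$. A preliminary round keeps the vectors that lose no match by a wide margin:

$$\hat{\mathcal S}=\Big\{\beta\in\mathcal S:\ \text{for each }\beta'\in\mathcal S,\ \ L_k(\beta)-L_k(\beta')\le\frac{2\sigma^2}\theta\ \text{ on at least }K/2\text{ blocks}\Big\}.$$

This set is closed. If it is empty or unbounded, we put $\hat\beta=0$. Otherwise we take any $\hat\nu$ satisfying (4) on $\hat{\mathcal S}$ and put

$$\hat\beta=\int\beta\,d\hat\nu(\beta).$$

**Theorem 1.** *In Setting 1, suppose that $\mathrm{SB}(\gamma)$ holds on $\mathbb R^d$ and that $C(s\log(ed/s)\vee|\mathcal O|)\le K\le c\gamma^2N$. For a choice of $\tau,\theta,\alpha$ depending only on $\gamma$ and $d$, with probability at least $1-e^{-K/256}$,*

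$$\ell(\hat\beta)-\ell(\beta^*)\le C\frac{\sigma^2}{\gamma^4}\,\Phi\Big(\gamma-\gamma_d,\frac KN\Big).$$

In terms of a confidence level $\delta$, for $\gamma>\gamma_d$ we obtain with probability $1-\delta$

$$\ell(\hat\beta)-\min_{\beta\in\mathcal S}\ell(\beta)\le\frac{C\sigma^2}{\gamma-\gamma_d}\cdot\frac{s\log(ed/s)+\log(1/\delta)+|\mathcal O|}N ,$$

as soon as the last fraction is below a small constant. The order $s\log(d/s)/N$ is already the minimax rate in the well-specified Gaussian model [20].

### 3.2 The lower bound

Here an estimator may return any measurable function of the design.

**Theorem 2.** *Let $\mathcal S=\mathcal U_s$, $\sigma>0$, $0<\gamma\le\sqrt{2/\pi}$ and $e^{-N}\le\delta<1/16$. There are two distributions in Setting 1, with the same design satisfying $\mathrm{SB}(\gamma)$ on $\mathbb R^d$, for which the following holds even without outliers. For every estimator $\hat f$, under one of the two distributions, with probability greater than $\delta$,*

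$$\ell(\hat f)-\ell(\beta^*)\ge c\frac{\sigma^2}{\gamma^4}\,\Phi\Big(\gamma-\gamma_d,\frac{\log(1/\delta)}N\Big).$$

*For estimators with values in $\mathcal U_s$, the same statement holds with right-hand side $c\,\sigma^2\gamma^{-4}(\sqrt{2/\pi}-\gamma)$.*

Taking $\delta=e^{-K/256}$ shows that Theorem 1 is optimal for every admissible $K$ and every $\gamma$ up to the Gaussian value. This proves (1), which contains three regimes.

| Small-ball constant | Minimax excess risk |
|---|---|
| $\gamma-\gamma_d\ge\sqrt{K/N}$ | $\sigma^2K/\big((\gamma-\gamma_d)N\big)$ |
| $\lvert\gamma-\gamma_d\rvert\le\sqrt{K/N}$ | $\sigma^2\sqrt{K/N}$ |
| $\gamma_d-\gamma\ge\sqrt{K/N}$ | $\sigma^2(\gamma_d-\gamma)/\gamma^4$ |

By the last part of Theorem 2, no $s$-sparse estimator is uniformly consistent for any $\gamma<\sqrt{2/\pi}$. This applies in particular to the estimator of [4] once its Condition 4 is removed.

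## 4 Weaker assumptions on the design

Theorem 1 follows from a statement about visible variance, which needs to hold only in sparse directions. By convention $\mathcal U_j=\mathbb R^d$ for $j\ge d$.

**Theorem 3.** *Let $m\in\{1,2,\dots,\infty\}$ and $0<\theta\le1$. In Setting 1, suppose that $\mathrm{Vis}(\tau,\theta)$ holds on $\mathcal U_{(m+1)s}$. Set*

$$q=\theta+\frac{1-\theta}m,\qquad\kappa=\theta+\frac\theta{2q}-1,\qquad\alpha=\Big(1-\frac1{2q}\Big)_+ .$$

*If $C(s\log(ed/s)\vee|\mathcal O|)\le K\le c\,\theta^2N/\tau^2$, then with probability at least $1-e^{-K/256}$,*

$$\ell(\hat\beta)-\ell(\beta^*)\le C\frac{\sigma^2}{\theta^2}\,\Phi\Big(\kappa,\frac{\tau^2K}N\Big).$$

The rate is $K/N$ as soon as $\kappa>0$. For $m=\infty$ this means $\theta>1/2$, and for $m=1$ it means $\theta>2/3$.

The uniform integrability assumed in [16] gives every $\theta<1$. So does any $L_p$–$L_2$ equivalence with $p>2$. Designs whose coordinates are independent copies of a fixed centered variable with finite variance are covered too: split each coordinate into a bounded centered part and a centered part of small variance.

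**Corollary 1.** *In each of the following cases, for $C(s\log(ed/s)\vee|\mathcal O|)\le K\le c(\gamma)N$ and suitable tuning, $\ell(\hat\beta)-\ell(\beta^*)\le C(\gamma)\sigma^2K/N$ with probability at least $1-e^{-K/256}$.*

*(i) $\gamma>\gamma_\infty$, $\mathrm{SB}(\gamma)$ holds on $\mathcal U_{js}$ and $d\ge j$, where $j$ is a large enough integer depending only on $\gamma$.*

*(ii) $\gamma>\inf_{t\ge0}\sqrt{(t+2/3)/M_\infty(t)}\approx0.759$, $\mathrm{SB}(\gamma)$ holds on $\mathcal U_{2s}$ and $s\ge s_0(\gamma)$.*

Case (ii) uses exactly the directions of the small-ball hypothesis in [4].

Both fractions in Theorem 3 are optimal. Given $\theta<1/2$, take $\gamma$ slightly below $\gamma_d$ in Theorem 2. By Lemma 1, the resulting distributions satisfy $\mathrm{Vis}(\sqrt2,\theta)$ on $\mathbb R^d$, and no estimator is consistent. The fraction $2/3$ needs another example.

**Proposition 1.** *Let $\theta<2/3$, $s=1$, $\mathcal S=\mathcal U_1$ and $\sigma^2=6$. There are $d$, $\tau$ and $c(\theta)>0$ with the following property. For every $N$ and every estimator $\hat f$, some distribution in Setting 1 satisfies $\mathrm{Vis}(\tau,\theta)$ on $\mathcal U_2$ and $\mathbb E\,\ell(\hat f)-\ell(\beta^*)\ge c(\theta)$.*

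## 5 Conclusion: related work and discussion

It is well known in aggregation that fast rates over a non-convex class require leaving the class [1, 9]. Averaging two distant predictors reduces the risk by an amount proportional to their squared distance. With heavy tails, this gain is earned only where the sample falls, and it has to pay for the errors made elsewhere. The threshold is the point where the two balance.

Hiding mass on an unobserved event goes back to Bahadur and Savage [2]. In regression, Mourtada, Vaškevičius and Zhivotovskiy [18] study what is possible with no assumption on the design, under a bound on $\mathbb E(V^2\mid Y)$ which we do not make. Two recent papers [6, 23] find another limit of the small-ball condition: it does not control restricted eigenvalues through the Gaussian width. Mendelson [17] obtains Gaussian complexities for general classes, under $L_4$–$L_2$ equivalence and a convexity-type condition that excludes the difficulty studied here. To our knowledge, a transition at a nontrivial value of the small-ball constant had not been observed.

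Three questions remain open.

- If $\mathrm{SB}(\gamma)$ is assumed only on $\mathcal U_{2s}$, with $s$ large and $d>2s$, we locate the threshold only between about $0.690$ and $0.759$.
- When $\gamma$ is close to $\gamma_d$ and $\log(1/\delta)\ll s\log(ed/s)$, we do not know whether the complexity term must carry the factor $1/(\gamma-\gamma_d)$.
- Like the estimator of [4], ours comes with no efficient algorithm.

## 6 Proofs

### 6.1 Facts about the threshold

*Proof of Lemma 2.* Let $S=\frac1{d-1}\sum_{j\ge2}G_j^2$, with $S=1$ when $d=\infty$. Let $\bar\rho(t)=\mathbb E\sqrt{G_1^2+tS}$.

(i) The ratio in (3) is continuous and equals $1/2$ at $t=0$. By Jensen's inequality, $M_d(t)\le\frac\pi2(1+t)$. So the ratio is at least $1/\pi$ everywhere, and at least $8/(5\pi)>1/2$ for $t\ge3/2$. By monotone convergence,

$$\lim_{t\downarrow0}\frac{\bar\rho(t)-\bar\rho(0)}t=\mathbb E\frac S{2|G_1|}=\infty ,$$

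so the ratio is below $1/2$ for small $t>0$. This proves the claims on $t_d$ and the bounds on $\gamma_d$. Finally, $|\bar\rho(t)-\mathbb E\sqrt{G_1^2+t}|\le\sqrt t\,\mathbb E|\sqrt S-1|$, which tends to $0$ uniformly on $[0,3/2]$ as $d\to\infty$.

(ii) Write $\rho=\rho_{t_d}$, $\bar\rho=\bar\rho(t_d)$ and $a^2=t_d+1/2\le2$. Let $U^0$ have the law of $aG/\rho(G)$ under the probability measure with density $\rho(G)/\bar\rho$. It is unconditional, and $|U^0_1|\le\rho(U^0)=a$. Moreover,

$$\mathbb E|\langle u,U^0\rangle|=\frac a{\bar\rho}\,\mathbb E|\langle u,G\rangle|=\gamma_d|u|_2 .$$

Since $t_d$ is an interior minimizer of $(t+1/2)/\bar\rho(t)^2$, we have $2\bar\rho'(t_d)/\bar\rho=1/a^2$. Hence, for $j\ge2$,

$$\mathbb E(U_j^0)^2=\frac{a^2}{\bar\rho}\,\mathbb E\frac S{\rho(G)}=\frac{2a^2\bar\rho'(t_d)}{\bar\rho}=1 .$$

Taking expectations in $\rho(U^0)^2=t_d+1/2$ gives $\mathbb E(U_1^0)^2=1/2$. The off-diagonal moments vanish by unconditionality. ∎

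### 6.2 General methodology

We first record what we need about the clipped product. Sums marked "cyc" run over the three cyclic shifts of the indices.

**Lemma 4.** *The function $\Psi$ is $2T$-Lipschitz in each variable, and has the following properties.*

*(a) For all $a_1,a_2,a_3\in\mathbb R$, $\ \sum_{\rm cyc}\Psi(a_2-a_1,a_3-a_1)\le\frac12\sum_{i<j}(a_i-a_j)^2$.*

*(b) If $\zeta,\zeta'$ are i.i.d. and integrable, then $\mathbb E\Psi(\zeta,\zeta')\ge\psi_T(\mathbb E\zeta)$.*

*Proof.* The derivative of $\Psi$ in $x$ is $\phi(y)$ for $|x|<2T$ and $\pm T$ for $|x|>2T$. This gives the Lipschitz bound.

(a) By homogeneity, take $2T=1$. Let $x\ge y\ge0$ be the two gaps between consecutive points. The right-hand side is $x^2+xy+y^2$. The left-hand side is

$$\phi(x+y)\big(\phi(x)+\phi(y)\big)-\phi(x)\phi(y)+(x-1)_++(y-1)_++(x+y-1)_+ .$$

There are four cases, and we use $2w-1\le w^2$ in the last three.

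- If $x+y\le1$, the two sides are equal.
- If $x\le1<x+y$, the left-hand side is $2(x+y)-1-xy\le(x+y)^2-xy$.
- If $y\le1<x$, it is $2x-1+y\le x^2+xy$.
- If $y>1$, it is $(2x-1)+(2y-1)\le x^2+y^2$.

(b) With $a=\mathbb E\phi(\zeta)$, we have $\mathbb E\Psi(\zeta,\zeta')=a^2+2T\,\mathbb E|\zeta-\phi(\zeta)|\ge a^2+2T|\mathbb E\zeta-a|$. Now use (2). ∎

*Proof of Lemma 3.* For every $z$,

$$\sum_{\rm cyc}(z-a_1)\Big(\frac{a_2+a_3}2-a_1\Big)=\frac12\sum_{i<j}(a_i-a_j)^2 .$$

Together with Lemma 4(a) and $\psi_T(x)\le x^2$, this gives $\sum_{\rm cyc}h(z;a_1,a_2,a_3)\le0$. So on each block the three average payoffs have a nonpositive sum.

For each player, fewer than $K/4$ blocks lie strictly below the quartile. Some block is therefore at or above the quartile for all three players, and $\sum_{\rm cyc}H(\beta_1,\beta_2,\beta_3)\le0$.

For probability measures $\mu,\nu$ on $\mathcal K$, put $J(\mu,\nu)=\int H\,d(\mu\otimes\nu\otimes\nu)$. We have just shown that $J(\nu,\nu)\le0$.

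Ky Fan's inequality [5] concerns a function $J$ of two variables in a nonempty compact convex subset of a Hausdorff topological vector space. If $J$ is concave in the first variable, lower semicontinuous in the second and nonpositive on the diagonal, then there is $\nu$ with $J(\cdot,\nu)\le0$. Since $H$ is continuous, this applies with the weak topology. Taking Dirac masses for $\mu$ gives (4). ∎

The next lemma is the only probabilistic step in the upper bounds. Let $\mathcal C$ be the cone of vectors with at most $s$ nonzero coordinates outside the support of $\beta^*$. It contains $\mathcal S-\beta^*$, and it is a union of at most $\binom ds$ coordinate subspaces of dimension at most $2s$. For $w=(u,v)\in\mathcal C^2$, put

$$\|w\|^2=\|u\|^2+\|v\|^2,\qquad F_w=h\big(\xi;0,\langle u,Y\rangle,\langle v,Y\rangle\big).$$

Thus $F_w$ is the payoff of $\beta^*$ against $\beta^*+u$ and $\beta^*+v$ at the point $(Y,V)$. We write $P_k$ for the average over $(Y_i,V_i)_{i\in B_k}$.

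**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds. Fix $\alpha\in[0,1]$, $r>0$, $T\ge\sigma$ and $K\ge s\vee16|\mathcal O|$. With probability at least $1-\binom ds^2e^{-K/128}$, for every $w\in\mathcal C^2$, more than $3K/4$ blocks are uncorrupted and satisfy*

$$|P_kF_w-\mathbb EF_w|\le C_1T\sqrt{\frac KN}\Big(r+\frac{\|w\|^2}r\Big).$$

*Proof.* We run the usual MOM argument [13] on each pair of subspaces, and then take a union bound. The symmetrization, contraction and Gaussian comparison inequalities used below can be found in [11].

Let $w$ range over the product of two of the subspaces. Put $\tilde Y=(2T+|\xi|)Y$. By Lemma 4 and Setting 1,

$$|F_w-F_{w'}|\le|\langle u-u',\tilde Y\rangle|+|\langle v-v',\tilde Y\rangle|,\qquad\mathbb E\langle u,\tilde Y\rangle^2\le9T^2\|u\|^2\quad(u\in\mathcal C).$$

Also $F_0=0$. Let $g_i,g_i'$ be independent standard Gaussian variables. Gaussian symmetrization, followed by the Sudakov–Fernique inequality conditionally on the sample, gives for every $\varrho>0$

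$$\mathbb E\sup_{\|w\|\le\varrho}\Big|\sum_{i\le N}\big(F_w(Y_i,V_i)-\mathbb EF_w\big)\Big|\le C\,\mathbb E\sup_{\|w\|\le\varrho}\sum_{i\le N}\big(g_i\langle u,\tilde Y_i\rangle+g_i'\langle v,\tilde Y_i\rangle\big)\le C'T\varrho\sqrt{sN}.$$

For the last step, expand $u$ and $v$ in $\|\cdot\|$-orthonormal bases of their subspaces and use the Cauchy–Schwarz inequality.

Define

$$\Delta_k(w)=\frac{P_kF_w-\mathbb EF_w}{T(r+\|w\|^2/r)} .$$

Since $\mathbb EF_w^2\le18T^2\|w\|^2$ and $r+\|w\|^2/r\ge2\|w\|$, we have $\mathbb E\Delta_k(w)^2\le5/n$. We split the range of $w$ into the ball $\|w\|\le r$ and the shells $2^{j-1}r<\|w\|\le2^jr$, and obtain

$$\mathbb E\sup_w\Big|\sum_k\Delta_k(w)\Big|\le\frac{C'\sqrt{sN}}n\Big(1+\sum_{j\ge1}\frac{2^j}{4^{j-1}}\Big)=5C'\sqrt{\frac{sK}n}.$$

Let $t=C_1/\sqrt n$ and $\Xi=\sup_w\sum_k\min(1,|\Delta_k(w)|/t)$. By symmetrization, contraction and desymmetrization,

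$$\mathbb E\,\Xi\le\frac Kt\sqrt{\frac5n}+\frac4t\,\mathbb E\sup_w\Big|\sum_k\Delta_k(w)\Big|\le\frac{\sqrt5K+20C'\sqrt{sK}}{C_1}\le\frac K{16}$$

for $C_1$ large enough. Changing one block changes $\Xi$ by at most $1$. By the bounded differences inequality, $\Xi\le K/8$ with probability at least $1-e^{-K/128}$.

On this event, each $w$ has $|\Delta_k(w)|>t$ on at most $K/8$ blocks. At most $K/16$ blocks are corrupted. A union bound over the pairs of subspaces ends the proof. ∎

### 6.3 Proofs of Theorem 3, Theorem 1 and Corollary 1

*Proof of Theorem 3.* Let $R=4\sigma/\theta$ and $x=\tau^2K/N$. Then $T=\tau R\ge2\sigma$ and $T\sqrt{K/N}=R\sqrt x$.

We apply Lemma 5 twice: first with $(1,R)$ in place of $(\alpha,r)$, then with the $\alpha$ of the theorem and a deterministic $r$ chosen below. Both conclusions hold with probability at least $1-2(ed/s)^{2s}e^{-K/128}\ge1-e^{-K/256}$. We work on this event. Expectations refer to a fresh copy of $(Y,V)$.

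**Preliminary round.** Let $u\in\mathcal C$ with $\|u\|\le R$. For $\alpha=1$ we have $2F_{(u,u)}=\psi_T(\langle u,Y\rangle)-2\xi\langle u,Y\rangle$. Its expectation is at least $\theta\|u\|^2-2\sigma\|u\|$. On an uncorrupted block, $L_k(\beta^*+u)-L_k(\beta^*)\ge2P_kF_{(u,u)}$.

For $c$ small enough, $6C_1R^2\sqrt x\le\sigma^2/\theta$. Hence, on more than $3K/4$ blocks,

$$L_k(\beta^*+u)-L_k(\beta^*)\ge\theta\|u\|^2-2\sigma\|u\|-\frac{\sigma^2}\theta .$$

The right-hand side is always at least $-2\sigma^2/\theta$, and it equals $7\sigma^2/\theta$ when $\|u\|=R$. If $u\in\mathcal C$ and $\|u\|>R$, we apply this to $Ru/\|u\|$. By convexity of $L_k$, we get $L_k(\beta^*+u)-L_k(\beta^*)\ge7\sigma^2/\theta$ on more than $3K/4$ blocks. Therefore

$$\beta^*\in\hat{\mathcal S}\subset\{\beta:\|\beta-\beta^*\|\le R\}.$$

In particular, $\hat{\mathcal S}$ is nonempty and compact.

**Equilibrium.** Put

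$$\bar u=\hat\beta-\beta^*,\qquad A=\|\bar u\|^2,\qquad B=\int\|\beta-\beta^*\|^2d\hat\nu(\beta),$$

so that $A\le B\le R^2$. By Lemma 5 and the definition of the quartile, every $w=(u,v)\in\mathcal C^2$ satisfies

$$H(\beta^*,\beta^*+u,\beta^*+v)\ge\mathbb EF_w-C_1R\sqrt x\,\big(r+\|w\|^2/r\big).$$

Integrate with respect to $\hat\nu\otimes\hat\nu$. The left-hand side is nonpositive by (4). On the right-hand side, apply Lemma 4(b), at each value of $Y$, to the term in $\Psi$. Apply $\mathrm{Vis}(\tau,\theta)$ to the terms in $\psi_T$. This gives

$$\mathbb E\big(\xi\langle\bar u,Y\rangle\big)\ge(1-\alpha)\,\mathbb E\psi_T(\langle\bar u,Y\rangle)+\frac{\alpha\theta}2B-C_1R\sqrt x\Big(r+\frac{2B}r\Big).\tag{5}$$

**Visible variance of the mixture.** We claim that

$$\mathbb E\psi_T(\langle\bar u,Y\rangle)\ge qA-(q-\theta)B .\tag{6}$$

For $m=\infty$ this is the hypothesis. For finite $m$ we use Maurey's sampling argument. Let $u_m$ be the average of $m$ independent draws of $\beta-\beta^*$ under $\hat\nu$. It lies in $\mathcal U_{(m+1)s}$ and has norm at most $R$. Its mean is $\bar u$, and the mean of $\|u_m\|^2$ is $A+(B-A)/m$. Since $y\mapsto(|y|-T)_+^2$ is convex, Jensen's inequality and the hypothesis give

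$$\mathbb E\big(|\langle\bar u,Y\rangle|-T\big)_+^2\le(1-\theta)\Big(A+\frac{B-A}m\Big).$$

By (2), this is (6).

**Conclusion.** We have $\ell(\hat\beta)-\ell(\beta^*)=A-2\mathbb E(\xi\langle\bar u,Y\rangle)$. By (5) and (6), this is at most

$$\big[1-2(1-\alpha)q\big]A+\big[2(1-\alpha)(q-\theta)-\alpha\theta\big]B+2C_1R\sqrt x\Big(r+\frac{2B}r\Big).$$

If $q\ge1/2$, the first two terms add up to $-\kappa B$. If $q<1/2$, then $\alpha=0$ and $\kappa\le\theta-1/2<0$, and they add up to at most $(1-2\theta)B\le2|\kappa|B$. It remains to choose $r$.

- If $\kappa>\sqrt x$, take $r=4C_1R\sqrt x/\kappa$. The terms in $B$ cancel, and the bound is $8C_1^2R^2x/\kappa\le24C_1^2R^2\,\Phi(\kappa,x)$.
- If $\kappa\le\sqrt x$, take $r=R$. The bound is $R^2\big(2\max(-\kappa,0)+6C_1\sqrt x\big)$. Here $\Phi(\kappa,x)$ is at least $2\max(-\kappa,0)$ and at least $(\sqrt2-1)\sqrt x$.

In both cases the excess risk is at most $CR^2\Phi(\kappa,x)$, for every admissible $\hat\nu$. ∎

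*Proof of Theorem 1.* We combine Lemma 1 with Theorem 3 for $m=\infty$, where $\kappa=\theta-1/2$. Let $\eta=\gamma-\gamma_d$.

If $\eta<-1/32$, take $t=0$, so that $\tau=\gamma$ and $\theta=\gamma^2$. Theorem 3 bounds the excess risk by $C\sigma^2/\gamma^4$, while $\Phi(\eta,K/N)\ge1/16$.

If $\eta\ge-1/32$, take $t=t_d$. Then $\tau^2=(\gamma/\gamma_d)^2(t_d+1/2)\le9$, and

$$\kappa=\eta\,\frac{\gamma+\gamma_d}{\gamma_d^2}\Big(t_d+\frac12\Big).$$

By Lemma 2(i), $\kappa\ge\eta$ when $\eta\ge0$, and $\kappa\ge8\eta$ when $\eta<0$. So $\theta\ge1/4$ and $\Phi(\kappa,\tau^2K/N)\le9\,\Phi(\eta,K/N)$.

In both cases, $K\le c\gamma^2N$ implies the upper bound on $K$ required by Theorem 3, after decreasing $c$. ∎

*Proof of Corollary 1.* (i) Choose $D$ with $\gamma_D<\gamma$. Then $\theta=\gamma^2M_D(t_D)-t_D>1/2$. Choose $j\ge D$ so large that $\kappa>0$ for $m=j-1$. The set $\mathcal U_{js}$ is a union of subspaces of dimension at least $D$, so Lemma 1 and Theorem 3 apply.

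(ii) Since $M_D\to M_\infty$ pointwise, there are $t$ and $D$ with $\gamma^2M_D(t)-t>2/3$. For $s\ge D$, apply Lemma 1 and Theorem 3 with $m=1$. ∎

### 6.4 Proof of Theorem 2

Let $\epsilon=\log(1/\delta)/N\le1$ and $\eta=\gamma-\gamma_d$.

**The visible part of the design.** We build a vector $U$ from the vector $U^0$ of Lemma 2.

- If $\eta\le0$, let $U=(\gamma/\gamma_d)U^0$ and $\theta=\gamma^2/(2\gamma_d^2)$.
- If $\eta>0$, let $\lambda=\eta/(\sqrt{2/\pi}-\gamma_d)\in(0,1]$. Let $U$ be standard Gaussian with probability $\lambda$ and distributed as $U^0$ otherwise. Let $\theta=(1+\lambda)/2$.

In both cases $U$ is unconditional and, for all $u$ and $j$,

$$\mathbb E|\langle u,U\rangle|=\gamma|u|_2,\quad\mathbb EU_1^2=\theta\le4\gamma^2,\quad\mathbb EU_j^2\le\min(1,2\theta),\quad\mathbb E(U_1^2U_j^2)\le12\theta^2 .\tag{7}$$

Put $\omega=2\theta-1$. Then $\omega\le\eta$ if $\eta\le0$. If $\eta>0$, then $\omega\le12\eta$, because $\sqrt{2/\pi}-1/\sqrt2>1/12$. Hence

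$$\Phi(\omega,\epsilon)\ge\Phi(\eta,\epsilon)/12 .\tag{8}$$

**The design.** We will choose $p>0$ small, and then $L$ large. Let $\mathcal E$ be an event of probability $1-p$. Given $\mathcal E$, let $W$ be distributed as $U$. Given $\mathcal E^c$, let $W$ be centered Gaussian with covariance

$$\frac1p\big(I-(1-p)\,\mathbb E(UU^T)\big)\succeq I .$$

Then $\mathbb E(WW^T)=I$, and $\mathbb E|\langle u,W\rangle|\ge\big((1-p)\gamma+p\sqrt{2/\pi}\big)|u|_2\ge\gamma|u|_2$. Set

$$Y=(LW_2+W_1,\ LW_2-W_1,\ W_3,\ \dots,\ W_d).$$

This is an invertible linear image of $W$, so it satisfies $\mathrm{SB}(\gamma)$ on $\mathbb R^d$.

**The two responses.** For $x\in(0,1]$, to be chosen independently of $p$ and $L$, let

$$r=\frac{x\sigma}{12\theta},\qquad\sigma_0=\frac\sigma{6\sqrt\theta},\qquad b=\frac{\sigma_0\sqrt\epsilon}2,\qquad a=\frac{r\theta-b\gamma}{\gamma L},\qquad\mu=(1-p)(r\theta-b\gamma).$$

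Define two $s$-sparse vectors

$$\beta^+=re_1+L\sum_{j=3}^{s+1}e_j,\qquad\beta^-=re_2+L\sum_{j=3}^{s+1}e_j .$$

Then $\langle\beta^\pm,Y\rangle=f_0\pm rW_1$, where $f_0=rLW_2+L\sum_{j=3}^{s+1}W_j$. Under $P_\pm$, let $V=\langle\beta^\pm,Y\rangle+\xi_\pm$, with

$$\xi_\pm=\mathbf 1_{\mathcal E}\big(a\operatorname{sgn}W_2\pm b\operatorname{sgn}W_1\mp rW_1+\sigma_0g\big),$$

where $g$ is an independent standard Gaussian variable. We write $\ell_\pm$ for the risk under $P_\pm$. By unconditionality, $\mathbb E(U\operatorname{sgn}U_j)=\gamma e_j$. Therefore

$$\mathbb E(\xi_\pm W)=\mu\,(e_2/L\mp e_1).\tag{9}$$

For $L$ large we have $|a|\le\sigma_0$. Then, for $|u|_2=1$, (7) gives

$$\big(\mathbb E\,\xi_\pm^2\langle u,W\rangle^2\big)^{1/2}\le3\sigma_0\sqrt{2\theta}+\sqrt{12}\,r\theta\le\frac\sigma{\sqrt2}+\frac\sigma{\sqrt{12}}<\sigma .$$

So the noise condition holds in every direction.

**The vector $\beta^\pm$ is the best sparse predictor.** By symmetry, we treat $P_+$. By (9), the orthogonal projection of $V$ on the linear functions of $Y$ is $f_+=\langle\beta^+,Y\rangle+\mu(W_2/L-W_1)$. Thus

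$$\ell_+(\beta)-\ell_+(\beta^+)=\mathbb E\big(\langle\beta,Y\rangle-f_+\big)^2-\mu^2(1+L^{-2}).$$

Every $\beta\in\mathcal U_s$ vanishes at one of the coordinates $1,\dots,s+1$.

- Suppose that $\beta_2=0$. By (9), $\xi_+$ is orthogonal to every coordinate of $Y$ except the second. So the excess risk is $\|\beta-\beta^+\|^2$.
- Suppose that $\beta_1=0$. Then $\langle\beta,Y\rangle$ is orthogonal to $(LW_1+W_2)/\sqrt{L^2+1}$, which has norm one. The inner product of this variable with $f_+$ tends to $2r-\mu$ as $L\to\infty$. So the excess risk is at least $4r(r-\mu)-o(1)$, uniformly in $\beta$.
- Suppose that $\beta_j=0$ for some $3\le j\le s+1$. Then the excess risk is at least $L^2-\mu^2(1+L^{-2})$.

Since $\mu<r\theta$, in the last two cases the excess risk is greater than $4r^2(1-\theta)$ for $L$ large. Hence $\beta^\pm$ is the unique minimizer of $\ell_\pm$ on $\mathcal U_s$, and both distributions belong to Setting 1. We have also shown that

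$$\max_\pm\big[\ell_\pm(\beta)-\ell_\pm(\beta^\pm)\big]\ge4r^2(1-\theta)\qquad\text{for all }\beta\in\mathcal U_s .\tag{10}$$

**No function is good for both distributions.** Let $f$ have finite risk, and write $f(Y)=f_0+\zeta$. Then

$$\ell_\pm(f)-\ell_\pm(\beta^\pm)=\mathbb E(\zeta\mp rW_1)^2-2\,\mathbb E\big(\xi_\pm(\zeta\mp rW_1)\big).$$

Average over the two signs and use (9). The result is

$$\mathbb E\zeta^2-2a\,\mathbb E(\mathbf 1_{\mathcal E}\,\zeta\operatorname{sgn}W_2)+r^2-2r\mu\ \ge\ r^2-2r\mu-a^2 .$$

As $p\to0$ and $L\to\infty$, the right-hand side tends to $2rb\gamma-r^2\omega$. Since $\gamma\ge\sqrt\theta/2$,

$$2rb\gamma-r^2\omega\ \ge\ \frac{\sigma^2}{144\,\theta^2}\big(x\theta\sqrt\epsilon-x^2\omega\big).$$

We now choose $x$.

- If $\omega\le0$, take $x=1$. Since $\theta=(1-|\omega|)/2$ and $\epsilon\le1$, the bracket is at least $(\sqrt\epsilon+|\omega|)/2\ge\Phi(\omega,\epsilon)/4$.
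- If $\omega>0$, take $x=\sqrt\epsilon/(4\omega+\sqrt\epsilon)$. Since $\theta\ge1/2$, the bracket is at least $x\sqrt\epsilon/4\ge\Phi(\omega,\epsilon)/16$.

By (7) and (8), for $p$ small and $L$ large,

$$\max_\pm\big[\ell_\pm(f)-\ell_\pm(\beta^\pm)\big]\ge c\frac{\sigma^2}{\gamma^4}\Phi(\eta,\epsilon)\qquad\text{for all }f .\tag{11}$$

**Conclusion.** Let $Q_\pm$ be the law of $(Y,V)$ given $\mathcal E$. Under $Q_+$ and $Q_-$ the design has the same law. Given the design, the responses are Gaussian with variance $\sigma_0^2$, and their means differ by at most $2b$. Hence

$$\mathrm{KL}(Q_+^{\otimes N},Q_-^{\otimes N})\le\frac{2Nb^2}{\sigma_0^2}=\frac12\log\frac1\delta .$$

The Bretagnolle–Huber inequality [22, Lemma 2.6] states that $Q(\mathcal A)+Q'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$ for every event $\mathcal A$. Since $P_\pm^{\otimes N}\ge(1-p)^NQ_\pm^{\otimes N}$ and $\delta<1/16$, for $p$ small we get

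$$P_+^{\otimes N}(\mathcal A)+P_-^{\otimes N}(\mathcal A^c)\ge\tfrac12(1-p)^N\sqrt\delta>2\delta .$$

Let $\mathcal A$ be the event that the excess risk of $\hat f$ under $P_+$ is at least the right-hand side of (11). On $\mathcal A^c$, the same is true of its excess risk under $P_-$. One of the two probabilities exceeds $\delta$, which proves the first claim.

For estimators with values in $\mathcal U_s$, take $x=1$ and use (10) instead of (11). It remains to note that $\theta\le4\gamma^2$ and $1-\theta\ge\frac12(\sqrt{2/\pi}-\gamma)$. ∎

### 6.5 Proof of Proposition 1

Fix $\lambda>1$ with $\lambda/(2+\lambda)<1-\theta$. We define distributions $P_1,\dots,P_d$, with risks $\ell_1,\dots,\ell_d$. Under $P_i$ the observation is drawn as follows.

- With probability $1-p$, it is *regular*: $Y=(dG_0+G_j)_{j\le d}$ and $V=(d+1/d)G_0$, where $G_0,\dots,G_d$ are independent standard Gaussian variables.
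- With probability $p$, it is *rare*: draw $j\ne i$ and a sign $\varepsilon$ uniformly, and set $Y=\varepsilon\sqrt{\lambda/p}\,(e_i-e_j)$ and $V=\varepsilon\sqrt{\lambda/p}$.

On regular observations, the residual $G_0/d-G_j$ of $e_j$ is orthogonal to $dG_0+G_j$. So there the best multiple of any coordinate has risk $1+d^{-2}$. On rare observations, $e_i$ makes no error. Thus $\beta^*=e_i$ under $P_i$, and $\ell_i(e_i)\le1+d^{-2}$. The Cauchy–Schwarz inequality and Gaussian fourth moments give the noise condition with $\sigma^2=6$.

Let $u\in\mathcal U_2$. The variance of $\langle u,Y\rangle$ on regular observations is $v(u)=d^2(\sum_ju_j)^2+|u|_2^2$. Minimizing over the other nonzero coordinate shows that $u_i^2\le\frac{1+d^2}{1+2d^2}\,v(u)$. The rare observations contribute to $\|u\|^2$ the amount

$$\frac\lambda{d-1}\sum_{j\ne i}(u_i-u_j)^2\le\lambda\Big(|u_i|+\frac{|u|_2}{\sqrt{d-1}}\Big)^2\le\Big(\frac\lambda2+o(1)\Big)v(u),$$

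uniformly in $u$ as $d\to\infty$. For $d$ large and all small $p$, their share of $\|u\|^2$ is therefore at most a constant smaller than $1-\theta$. The regular part is Gaussian, so $\mathrm{Vis}(\tau,\theta)$ holds on $\mathcal U_2$ for some $\tau$ depending only on $\theta$.

The triples $(i,j,\varepsilon)$ and $(j,i,-\varepsilon)$ give the same design and opposite responses. Hence $\frac1d\sum_i\ell_i(f)\ge\lambda$ for every function $f$. With probability $(1-p)^N$ the whole sample is regular, and its conditional law does not depend on $i$. It follows that

$$\max_i\big[\mathbb E_i\,\ell_i(\hat f)-\ell_i(e_i)\big]\ge(1-p)^N\lambda-1-d^{-2}\ge\frac{\lambda-1}2 ,$$

for $d$ large depending on $\theta$, and $p$ small depending on $\theta$ and $N$. ∎
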